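# Optimal false discovery rate control without knowing the dependence or the prior: independent effects in marginally normal, ergodic noise

Claude

*Autonomous unpublished manuscript*

This paper studies $m$ test statistics, each the sum of an effect and a noise term. The effects are independent draws from an unknown prior and are independent of the noise. The noise has standard normal marginals and an unknown joint law. A single procedure is shown to control the false discovery rate for every $m$, every prior and every such joint law. For every fixed prior that allows non-null effects and every stationary ergodic noise, Gaussian or not, it asymptotically attains the power of the joint oracle, which knows all distributions and controls the marginal false discovery rate.

A sharp boundary is also obtained when a fraction $m^{-\beta}$ of the effects equal $\sqrt{2r\log m}$, the others are zero, and the noise is stationary Gaussian with bounded spectral density and interpolation variance $\sigma^2$. The power of the same procedure tends to one if $r>\max\{\beta\sigma^2,(1-\sqrt{1-\beta})^2\}$. Below this boundary, no procedure that is valid under arbitrary dependence has nontrivial power. The results concern statistical attainability; no efficient algorithm is claimed.

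**Keywords and phrases:** Arbitrary dependence, Empirical Bayes, Joint oracle rule, Sparse signals, Uncertainty principle.

## 1. INTRODUCTION

Dependence is usually treated as a threat to false discovery rate (FDR) control. The procedure of Benjamini and Hochberg [2] needs a logarithmic correction under arbitrary dependence [3], and it can exceed its level even for two-sided Gaussian tests [6]. Dependence also carries information, because neighbouring statistics help to predict the noise in a given one.

Extending [22], Xie, Cai, Maris and Li [26] showed that the optimal rule for independent hypothesis states and dependent statistics ranks the hypotheses by their posterior null probabilities given all the data. This joint oracle requires the prior and the entire noise law. They proposed a marginal plug-in rule in its place, and left optimal data-driven control under general dependence as an open problem.

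Methods that exploit dependence generally need a model for it or additional data. Tang and Zhang [23] and Karmakar, Heller and Rosset [16] use local posterior probabilities in Gaussian working models. Heller and Rosset [15] compute the joint oracle for block and equicorrelated models and find large gains over marginal rules. Fithian and Lei [10] obtain finite-sample control when the dependence is fully or partly known. Du et al. [8] handle unknown covariance by splitting replicated samples. Han and Zhang [13] estimate the prior under unknown Gaussian dependence. Their benchmark is the marginal Bayes rule, and they point out its nonvanishing gap from the joint one.

We ask whether the joint oracle can be attained from one sequence of statistics when neither the prior nor the dependence is known, and whether this is compatible with validity under every dependence. The model is

$$
X_i=\mu_i+\varepsilon_i,\qquad \theta_i=\mathrm I(\mu_i\neq0),\qquad \mathrm H_i^0:\theta_i=0\quad(i=1,\dots,m),\tag{1}
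$$

with two standing assumptions.

(A) The $\mu_i$ are independent with a common unknown law $F$, and are independent of $\varepsilon$. Write $p=\mathrm{pr}(\mu_i\ne0)$.

(B) Each $\varepsilon_i$ has the standard normal law $\Phi$. The joint law is arbitrary.

We construct one procedure that controls the FDR in finite samples under (A) and (B) alone (Theorem 1). For fixed $F$ with $p>0$ and stationary ergodic noise, it asymptotically attains the joint oracle (Theorem 3). For rare effects of a common positive size in stationary Gaussian noise with bounded spectral density, it attains the best discovery boundary open to any procedure with the same validity (Theorems 5 and 6). In part of that regime it finds almost all signals while marginal thresholding has only trivial power.

The construction treats the noise as a fixed unknown sequence and the effects as a memoryless channel acting on it. This view, together with sliding windows and conditioning on residue classes, comes from universal denoising [20, 25]. Guarding against every channel compatible with the data appears in [11]. The role of the realized noise histogram is emphasized in [9, 21], and our use of a statistic with mean one is in the spirit of e-values [24].

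The main difficulty is that $F$ is unknown and dependent noise can imitate signals. We resolve it with two identification results. Theorem 2 builds on Hardy's uncertainty principle [14]; see [4, 18] for other extensions of that principle. Lemma 2 is a large-deviation analogue, related in spirit to Cramér's decomposition theorem [5].

## 2. A DATA-DRIVEN PROCEDURE FOR ARBITRARILY DEPENDENT NOISE

### 2.1 The joint oracle

Fix $\alpha\in(0,1)$. For a possibly randomized rule $\delta$, let $R$, $N_{10}$ and $N_{11}$ be the numbers of all, false and true rejections. Put

$$
\mathrm{FDP}=\frac{N_{10}}{R\vee1},\quad \mathrm{FDR}=E(\mathrm{FDP}),\quad \mathrm{mFDR}=\frac{E(N_{10})}{E(R)},\quad \Pi(\delta)=\frac{E(N_{11})}{mp},
$$

with $0/0=0$. We call $\Pi(\delta)$ the power. The power of the joint oracle is

$$
\Pi_m^{\rm OR}=\sup\{\Pi(\delta):\mathrm{mFDR}(\delta)\le\alpha\},
$$

where $\delta$ may depend on $F$ and on the law of $\varepsilon$. As in [26], the benchmark constrains the mFDR. A constraint on the FDR alone permits further gains from rules whose FDP fluctuates widely [15, 19].

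We write $\nu_u$ for the point mass at $u$, $\bar M(t)=M(t,\infty)$ for the tail of a measure $M$, and $L=\log m$.

### 2.2 Window rules and compatible explanations

Let $d_m=\lfloor L^{1/3}\rfloor$ and $K=d_m+1$. For $0\le d\le d_m$, a *cell* is a half-open dyadic cube of side $2^{-d_m}$ contained in $[-L,L]^{2d+1}$. Let $\mathcal S_m$ consist of

- all unions of cells in $\mathbb R^{2d+1}$, including the empty union, for each $d\le d_m$;
- the half-lines $(t,\infty)$ with $t\in m^{-1}\mathbb Z\cap[-L,L]$, for which $d=0$.

For $S\in\mathcal S_m$ and $d<i\le m-d$, define the section

$$
S_i=\{x:(X_{i-d},\dots,X_{i-1},x,X_{i+1},\dots,X_{i+d})\in S\}.
$$

For other $i$, put $S_i=\emptyset$. The *window rule* $S$ rejects $\mathrm H_i^0$ when $X_i\in S_i$. Its numbers of rejections and true rejections are $R(S)$ and $N_{11}(S)$. Set

$$
\Delta=\{K\log(4mK|\mathcal S_m|)\}^{1/2}.
$$

There are $\exp\{O(L^{2/3})\}$ cells, so $\Delta=m^{o(1)}$.

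An *explanation* is a pair $(F',e)$ consisting of a probability law $F'$ on $\mathbb R$ and a vector $e\in\mathbb R^m$. It is a candidate for $(F,\varepsilon)$. It predicts the following numbers of all, false and true rejections:

$$
\Lambda(S)=\sum_iF'(S_i-e_i),\qquad \Lambda_0(S)=F'(\{0\})\sum_i\mathrm I(e_i\in S_i),\qquad \Lambda_1(S)=\Lambda(S)-\Lambda_0(S).
$$

We assess the candidate noise vector through

$$
W(e)=\frac1m\sum_iw(e_i),\qquad w(x)=\sqrt{\frac2\pi}\,\frac{e^{x^2/2}}{1+x^2}.
$$

The function $w$ is the ratio of the Cauchy density to the normal density, and it is bounded away from zero. Under (B), $E\{W(\varepsilon)\}=1$ whatever the dependence.

Let $\alpha_m=\alpha-1/m$. An explanation is *compatible* if

$$
\alpha_mW(e)\le1\quad\text{and}\quad\big|\sqrt{R(S)}-\sqrt{\Lambda(S)}\big|\le\Delta\ \text{ for all }S\in\mathcal S_m.\tag{2}
$$

Its lower bound for the number of true rejections is $U(S;F',e)=\{\sqrt{\Lambda_1(S)}-\Delta\}_+^2$.

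### 2.3 The procedure and its finite-sample validity

Call $S$ *certified* if every compatible explanation satisfies

$$
R(S)-U(S;F',e)\le\alpha_mW(e)R(S).\tag{3}
$$

The empty rule is always certified. The procedure $\hat\delta$ applies the certified rule $\hat S$ that maximizes

$$
\inf\{U(S;F',e):(F',e)\text{ compatible}\},\tag{4}
$$

with ties broken in a fixed order. If $\alpha_m\le0$, or if no explanation is compatible, it rejects nothing. The procedure depends on $X$ only through a finite measurable partition, so it is measurable.

**Theorem 1.** *Under* (A) *and* (B), $\mathrm{FDR}(\hat\delta)\le\alpha$ *for every $m$, every $F$ and every joint law of the noise. For $m>1/\alpha$, moreover,*

$$
\mathrm{pr}\{\mathrm{FDP}(\hat\delta)>\alpha_mW(\varepsilon)\mid\varepsilon\}\le1/m.
$$

The factor $W(e)$ in (3) avoids a penalty for dependence. At the true noise it always has mean one, and for ergodic noise it converges to one.

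## 3. ASYMPTOTIC OPTIMALITY FOR ERGODIC NOISE

Under arbitrary dependence the empirical law of the noise need not be close to $\Phi$. The procedure must therefore consider every factorization of the observed histogram into a prior and a noise histogram with bounded $w$-moment. The next theorem shows that only one such factorization contains null hypotheses.

**Theorem 2.** *Let $F$, $F'$ and $G$ be probability laws on $\mathbb R$ with $F'*G=F*\Phi$. If $F'(\{0\})>0$ and $\int w\,dG<\infty$, then $G=\Phi$ and $F'=F$.*

The atom is needed, as the example $F'=F*\mathrm N(0,1/2)$, $G=\mathrm N(0,1/2)$ shows. Explanations without an atom at zero are harmless, since they predict no false rejections. Once $F$ is identified, deconvolving it gives the law of the noise at a site given the neighbouring statistics. This leads to optimality.

(C) The noise is an initial segment of a fixed stationary ergodic sequence $(\varepsilon_i)_{i\in\mathbb Z}$.

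**Theorem 3.** *Assume* (A)–(C)*, with $F$ fixed and $p>0$. Then*

$$
\Pi(\hat\delta)-\Pi_m^{\rm OR}\to0.
$$

*In addition, $\limsup\mathrm{mFDR}(\hat\delta)\le\alpha$, and $\mathrm{pr}\{\mathrm{FDP}(\hat\delta)>\alpha+\eta\}\to0$ for every $\eta>0$.*

No joint normality, mixing rate, eigenvalue bound or smoothness of $F$ is assumed. Ergodicity, however, cannot simply be dropped. Call a rule *robust* if its FDR is at most $\alpha$ whenever $\mu=0$ and (B) holds. This is weaker than the guarantee of Theorem 1.

**Theorem 4.** *Let $\varepsilon_1=\dots=\varepsilon_m\sim\Phi$ and $F=(1-p)\nu_0+p\nu_\tau$, with $0<p<1$ and $\tau>0$ fixed. Then $\Pi_m^{\rm OR}\to1$, but every sequence of robust rules satisfies, for all real $v$,*

$$
\limsup\Pi(\delta)\le\alpha\big(1+pe^{\tau v+\tau^2/2}\big)+\bar\Phi(v).
$$

For $\alpha=0.05$, $p=0.01$, $\tau=1$ and $v=2$, the bound is below $0.08$.

## 4. THE DISCOVERY BOUNDARY FOR SPARSE SIGNALS

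We now let the non-null proportion vanish, using the calibration of [7]:

$$
F=(1-p)\nu_0+p\nu_\tau,\qquad p=m^{-\beta},\qquad\tau=\sqrt{2rL},\qquad0<\beta<1,\ r>0.\tag{5}
$$

(D) The noise is an initial segment of a fixed stationary Gaussian sequence with bounded spectral density.

Define

$$
\sigma^2=\mathrm{var}(\varepsilon_0\mid\varepsilon_j,\ j\ne0),\qquad r_0(\beta)=(1-\sqrt{1-\beta})^2.
$$

Under independence, $r_0$ is the boundary at which the largest statistic detects that some signal is present [7]. The gain by the factor $\sigma^2$ is familiar from methods that use the precision matrix [12, 17]. The procedure $\hat\delta$ is unchanged, and is not told that (5) or (D) holds.

**Theorem 5.** *Assume* (A), (B), (D) *and* (5)*. If $r>\max\{\beta\sigma^2,r_0(\beta)\}$, then $\Pi(\hat\delta)\to1$.*

Power $\alpha$ is trivial, since one can ignore the data and reject everything with probability $\alpha$. The following converse shows that the boundary is sharp.

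**Theorem 6.** *Assume* (A), (B), (D) *and* (5)*. Then $\limsup\Pi(\delta)\le\alpha$ in each of these cases:*

(a) *$r<r_0(\beta)$ and $\delta$ is robust;*

(b) *$r<\beta\sigma^2$ and $\mathrm{FDR}(\delta)\le\alpha$ under the true law;*

(c) *$r<\beta$, $\mathrm{FDR}(\delta)\le\alpha$ under the true law, and $\delta$ rejects the hypotheses whose $X_i$ exceed a common, possibly data-dependent threshold.*

The proof of Theorem 5 also exhibits a rule with known parameters that has vanishing FDR and power tending to one whenever $r>\beta\sigma^2$. Away from the boundaries, robustness therefore has a cost exactly when $\beta\sigma^2<r<r_0(\beta)$.

Since $r_0(\beta)<\beta$, the procedure improves on the marginal boundary whenever $\sigma^2<1$. For example, a first-order moving average with lag-one correlation $0.4$ has $\sigma^2=0.6$. For $\beta=1/2$ and $0.3<r<0.5$, the power of $\hat\delta$ tends to one, while ranking by the marginal local false discovery rate gives trivial power. This example satisfies the assumptions of [26]. The optimality of the marginal rule stated there must therefore be read additively: both false non-discovery rates vanish as $p\to0$. It does not extend to the fraction of signals found.

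## 5. DISCUSSION

For independent effects with a fixed prior and stationary ergodic noise with normal marginals, ignorance of the prior and of the dependence costs no asymptotic power. This remains true when finite-sample FDR control is required under every dependence. In the sparse model (5) with noise satisfying (D), the only change in the discovery boundary is the additional condition $r>r_0(\beta)$.

These results answer the attainability part of the question in [26] for such noise, but not the practical part. The optimization in (4) is nonconvex, the constants are conservative, and we report no numerical study. Theorem 3 gives no rate and is not uniform over noise laws. Independence of the effects is used throughout. It remains open to find an efficient implementation, and to determine the sparse boundary when validity is required only under short-range dependence.

## APPENDIX A. PROOFS

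The letters $c$ and $C$ denote positive constants that do not depend on $m$ and may change from line to line.

**Proof of Theorem 1.** Assume $m>1/\alpha$. Let $N$ be a sum of independent Bernoulli variables with $E(N)=\lambda$. Chernoff's bound and the inequality $n\log(n/\lambda)-n+\lambda\ge(\sqrt n-\sqrt\lambda)^2$ give

$$
\mathrm{pr}(|\sqrt N-\sqrt\lambda|>t)\le2e^{-t^2}.\tag{6}
$$

Split the indices into residue classes modulo $K$. Fix a class and condition on $\varepsilon$ and on the effects outside it. For $i$ in the class, $S_i$ is then fixed, because $d<K$. The indicators $\mathrm I(X_i\in S_i)$ are independent with means $F(S_i-\varepsilon_i)$. The indicators $\theta_i\mathrm I(X_i\in S_i)$ are independent with means $F\{(S_i-\varepsilon_i)\setminus\{0\}\}$.

Apply (6) with $t^2=\log(4mK|\mathcal S_m|)$ to both sums, for all classes and all $S$. Combine the classes using

$$
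\Big|\big(\textstyle\sum_kN_k\big)^{1/2}-\big(\sum_k\lambda_k\big)^{1/2}\Big|^2\le\sum_k(\sqrt{N_k}-\sqrt{\lambda_k})^2.
$$

With conditional probability at least $1-1/m$ given $\varepsilon$, the true pair $(F,\varepsilon)$ satisfies the second condition in (2), and

$$
N_{11}(S)\ge U(S;F,\varepsilon)\quad\text{for all }S\in\mathcal S_m.\tag{7}
$$

On this event, either $\alpha_mW(\varepsilon)>1$, or the true pair is compatible and (3) applies to it. In both cases $\mathrm{FDP}\le\alpha_mW(\varepsilon)$. Taking expectations gives $\mathrm{FDR}\le\alpha_m+1/m=\alpha$. □

**Proof of Theorem 2.** Write $z=t+is$, $\hat G(z)=\int e^{izx}G(dx)$ and $g(z)=\hat G(z)e^{z^2/2}$. Since $(1+x^2)e^{|sx|-x^2/2}\le C(1+s^2)e^{s^2/2}$, the function $g$ is entire and

$$
|g(z)|\le C(1+s^2)e^{t^2/2}.\tag{8}
$$

On the real line, $g\hat F'=\hat F$. Let $\pi_0=F'(\{0\})$. The mean of $\hat F'$ over any interval of length $T$ differs from $\pi_0$ by at most $\int_{u\ne0}\min\{1,2/(T|u|)\}F'(du)$. Fix $T\ge1$ making this at most $\pi_0/4$. The closed set $\mathcal T=\{t:|\hat F'(t)|\ge\pi_0/2\}$ then fills at least the fraction $\pi_0/4$ of every interval of length $T$. On $\mathcal T$ we have $|g|\le2/\pi_0$.

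*Step 1. If $\log|g(z)|\le C_1(1+|z|)^k$ on $\mathbb C$, with $k\in\{1,2\}$, then $\log|g(t)|\le C(1+|t|)^{k-1}$ on $\mathbb R$.*

We use a harmonic measure estimate of the kind found in [1]. Fix $t_0\in\mathbb R$, put $\ell=2T+|t_0|$, and let

$$
f(z)=(\pi_0/2)\,g(z)\exp\{-2C_1\ell^{k-2}(z-t_0)^2\}.
$$

For $|s|\le\ell$,

$$
(1+|z|)^k\le(3\ell+|t-t_0|)^k\le18\ell^k+2\ell^{k-2}(t-t_0)^2.
$$

Hence $\log|f|\le20C_1\ell^k$ on this strip, and $|f|\le1$ on $\mathcal T$.

Let $M(s)=\sup_t\log^+|f(t+is)|$. Consider the strip $0<s<\ell$ from a point at height $T$. Its upper side has harmonic measure $T/\ell$. The harmonic measure of $\mathcal T$ is at least its value in the strip $0<s<2T$, which is bounded below by some $\gamma>0$ depending only on $\pi_0$. The lower strip is treated in the same way, so

$$
M(\pm T)\le(1-\gamma)M(0)+20C_1T\ell^{k-1}.
$$

The maximum principle for bounded functions on a strip gives $M(0)\le\max\{M(T),M(-T)\}$. Thus $M(0)\le20C_1T\ell^{k-1}/\gamma$. Evaluating $f$ at $t_0$ proves the claim.

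*Step 2. If $|g(t)|\le Ce^{b|t|}$ on $\mathbb R$, with $b\ge0$, then $|g(z)|\le C(1+|z|)^2e^{b|t|}$ on $\mathbb C$.*

This is the classical argument for Hardy's theorem. For $\zeta>0$, consider $g(z)e^{-bz+i\zeta z^2}/(1+z)^2$ in the first quadrant. It is bounded on the positive real axis and, by (8), on the ray $t=4\zeta s$. Both bounds are independent of $\zeta$. The sector between the two rays has angle less than $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf theorem, the same bound holds in the sector. Let $\zeta\to0$. The other quadrants follow by reflection.

By (8), Step 1 applies with $k=2$. Step 2 then allows Step 1 with $k=1$, so $g$ is bounded on $\mathbb R$. Step 2 with $b=0$ shows that $g$ is a polynomial. Hence $g\equiv g(0)=1$, which gives $G=\Phi$ and $\hat F'=\hat F$. □

**Proof of Theorem 3.** Extend the effects to $\mathbb Z$. The sequence $(\mu_i,\varepsilon_i)$ is stationary and ergodic, being the product of an i.i.d. sequence and an ergodic one.

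*Step 1: reduction to a fixed window rule.* For a measurable function $\psi$ of $(X_i)_{i\in\mathbb Z}$ with values in $[0,1]$, let

$$
P(\psi)=E(\theta_0\psi),\qquad Q(\psi)=E\{(1-\theta_0-\alpha)\psi\},\qquad P^*=\sup\{P(\psi):Q(\psi)\le0\}.
$$

Given any rule on $m$ statistics, shift each decision to the origin, average, and integrate out any randomization. This produces $\psi$ with

$$
mP(\psi)=E(N_{11}),\qquad mQ(\psi)=E(N_{10})-\alpha E(R).\tag{9}
$$

Therefore $\Pi^{\rm OR}_m\le P^*/p$.

Since $p>0$, at least one tail of $F*\Phi$ has a ratio to the corresponding tail of $\Phi$ that tends to infinity. The indicator $\psi_1$ that $X_0$ lies far enough in that tail has $Q(\psi_1)<0$. In particular, $P^*>0$.

Fix $\eta>0$. Mixing a nearly optimal function with $\psi_1$ gives $\psi$ such that

$$
Q(\psi)<0,\qquad P(\psi)>P^*-\eta.\tag{10}
$$

The law of $X$ has no atoms, so Lyapunov's convexity theorem lets us take $\psi$ to be an indicator. By approximation in measure, we may take it to be the indicator of $(X_{-d},\dots,X_d)\in S$, where $d\ge1$ and $S$ is a finite union of dyadic cubes of equal size. This fixed $S$ belongs to $\mathcal S_m$ for large $m$. The window rule $S$ has mFDR below $\alpha$. Since $\eta$ is arbitrary, $\Pi_m^{\rm OR}\to P^*/p$.

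*Step 2: certification.* We claim that, almost surely for all large $m$, every compatible explanation satisfies (3) for this $S$ and has $U(S;F',e)\ge m\{P(\psi)-\eta\}$.

Fix a realization on which the empirical frequencies of all dyadic boxes converge to their probabilities. Suppose that compatible explanations $(F'_m,e^m)$ violate the claim along a subsequence.

Write $S$ as a finite disjoint union of sets $B\times J_B$. Here $B$ ranges over distinct cubes for the $2d$ neighbours, and $J_B$ is a finite union of dyadic intervals for the centre. Define three measures:

- $G_m$ is the empirical law of $e^m$;
- $G_{m,B}$ is the part of $G_m$ contributed by indices whose observed neighbours lie in $B$;
- $\Gamma_B$ is the law of $\varepsilon_0$ restricted to the event that the neighbours of $X_0$ lie in $B$.

By (2), for every dyadic interval $J$,

$$
F'_m*G_m(J)\to F*\Phi(J),\qquad F'_m*G_{m,B}(J)\to F*\Gamma_B(J).
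$$

The second limit uses the independence of $\mu_0$ from $\varepsilon_0$ and the neighbours.

The $G_m$ are tight because $W(e^m)$ is bounded. The first limit then shows that the $F'_m$ are tight. Pass to weak limits $F'$, $G$ and $G_B$. They satisfy

$$
F'*G=F*\Phi,\qquad F'*G_B=F*\Gamma_B,
$$

$$
\int w\,dG\le\liminf W(e^m),\qquad\limsup F'_m(\{0\})\le F'(\{0\}).
$$

Also, $R(S)/m$ and $\Lambda(S)/m$ both tend to $E(\psi)>0$.

If $F'(\{0\})=0$, then $\Lambda_0(S)=o(m)$ and $U/m\to E(\psi)\ge P(\psi)$. As $w$ is bounded away from zero, both parts of the claim eventually hold.

If $F'(\{0\})>0$, Theorem 2 gives $F'=F$ and $G=\Phi$, so $\liminf W(e^m)\ge1$. The measures $G_B$ and $\Gamma_B$ are bounded above by $\Phi$ and so have entire Fourier transforms. These transforms agree on a real neighbourhood of zero, where $\hat F\ne0$. Hence $G_B=\Gamma_B$. Since $\Gamma_B$ has no atoms,

$$
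\limsup\Lambda_0(S)/m\le(1-p)\sum_B\Gamma_B(J_B)=E\{(1-\theta_0)\psi\}<\alpha E(\psi).
$$

Thus $\liminf U/m\ge P(\psi)$, and (3) eventually holds. Either case contradicts the choice of the subsequence.

*Step 3: conclusion.* The ergodic theorem gives $W(\varepsilon)\to1$. With probability tending to one, the true pair is therefore compatible and (7) holds. By (4), (10) and Step 2, with probability tending to one,

$$
N_{11}(\hat S)\ge U(\hat S;F,\varepsilon)\ge m(P^*-2\eta).
$$

Hence $\liminf\Pi(\hat\delta)\ge P^*/p$.

Theorem 1 gives the assertion on the FDP, and thus $E(N_{10})-\alpha E(R)\le o(m)$. Since $E(R)\ge cm$, the assertion on the mFDR follows. Finally, the function associated with $\hat\delta$ in (9) satisfies $Q\le0$ after mixing with a vanishing proportion of $\psi_1$. Hence $\limsup\Pi(\hat\delta)\le P^*/p$. □

The lower bounds for robust rules rest on the following observation.

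**Lemma 1.** *Let $\mathcal E$ be an event and $b>1$. Suppose that $\mathrm{pr}(X_i\in\cdot\,,\mathcal E)\le b\,\Phi(\cdot)$ for every $i$. Then a robust rule satisfies $\mathrm{pr}(R>0)\le b\alpha+\mathrm{pr}(\mathcal E^c)$.*

*Proof.* The measure $M=b^{-1}\mathrm{pr}(X\in\cdot\,,\mathcal E)$ has mass $q<1$ and marginals $M_i\le\Phi$. The probability law

$$
M+(1-q)\bigotimes_{i=1}^m\frac{\Phi-M_i}{1-q}
$$

satisfies (B). Use it as the noise law, with $\mu=0$. The FDR is then the probability that $R>0$, so this event has mass at most $\alpha$ under $M$. □

When $mp\to\infty$, the ratio $\sum_i\theta_i/(mp)$ tends to one in $L^1$. For any events $\mathcal E_m$, therefore,

$$
E\{N_{11}\mathrm I(\mathcal E_m)\}/(mp)\le\mathrm{pr}(\mathcal E_m)+o(1).\tag{11}
$$

**Proof of Theorem 4.** Rejecting when $X_i>\min_jX_j$ makes no false rejection and has power tending to one. For the upper bound, take $\mathcal E=\{\varepsilon_1\le v\}$. On this event $X_i\le v+\tau$, so Lemma 1 applies with $b=1+pe^{\tau v+\tau^2/2}$. Now use (11) with the event $R>0$. □

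The proof of Theorem 5 needs identification at the scale of $p$. Suppose that $r_0(\beta)<r\le\beta$, and put

$$
a=\sqrt r,\qquad \xi=\frac{\beta+a^2}{2a}.
$$

Then $a\le\xi<1$. Beyond $\xi\sqrt{2L}$, the signals dominate the tail of $H=F*\Phi$. The next lemma shows that matching this tail slightly past that point forces essentially all the signals to be real.

**Lemma 2.** *Let $F$ be as in* (5)*, with $r_0(\beta)<r\le\beta$. Along an infinite set of $m$, let $F'_m$ and $G_m$ be probability laws with $\liminf F'_m(\{0\})>0$ and $\sup_m\int w\,dG_m<\infty$. Put $H'=F'_m*G_m$. Suppose that, for some $\kappa>0$ and $x_1>\xi$,*

$$
\bar H'(t)/\bar H(t)=1+O(m^{-\kappa})\quad\text{uniformly in }t\le x_1\sqrt{2L}.\tag{12}
$$

*Then $F'_m[\tau-1,\tau+1]\ge\{1-o(1)\}p$.*

*Proof.* The $G_m$ are tight and $H'\to\Phi$ weakly, so the $F'_m$ are tight. Theorem 2, applied to subsequential limits, shows that

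$$
F'_m\to\nu_0\quad\text{weakly, in the original units}.\tag{13}
$$

From now on divide all variables by $\sqrt{2L}$, keep the same letters for the rescaled measures, and drop the index $m$. For a finite measure $M$, write $\tilde M(z)=\int m^{2zx}M(dx)$. Then $\tilde\Phi(z)=m^{z^2}$.

Decrease $x_1$ so that $x_1=\xi+4\rho<\min(1,\xi+a)$, with $\rho>0$. Markov's inequality and (12) give

$$
G\{|y|\ge x\}\le C(1+Lx^2)m^{-x^2}\quad(x\ge0),\tag{14}
$$

$$
\bar H'(x)=m^{-h(x)+o(1)}\quad\text{uniformly in }x\le x_1.
$$

Here $h(x)=x_+^2$ for $x\le\xi$, and $h(x)=\beta+(x-a)^2=x^2-2a(x-\xi)$ for $x\ge\xi$.

Call $y\in[0,\xi]$ *reached* if $\bar G(v-\zeta)\ge m^{-v^2-o(1)}$ for all fixed $v\in[0,y]$ and $\zeta>0$. The reached points form a closed interval, which contains zero by (14). If $y$ is reached, the inequality $F'[u,\infty)\bar G(v-\zeta)\le\bar H'(u+v-\zeta)$ yields

$$
F'[u,\infty)\le m^{v^2-h(u+v)+o(1)}\qquad(u\ge0,\ 0\le v\le y,\ u+v\le x_1).\tag{15}
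$$

We shall use the following consequence of (14). Suppose that $F'[u,\infty)\le m^{-b(u)+o(1)}$ for each $u$ in a compact interval $J$, with $b$ continuous. Partitioning $J$ into short intervals shows that effects in $J$ contribute at most

$$
m^{-\min_{u\in J}\{b(u)+(x-u)_+^2\}+o(1)}\tag{16}
$$

to $\bar H'(x)$, uniformly for bounded $x$. If the right endpoint of $J$ is at least $x$, the bound also covers all effects to the right of $J$.

*Step 1: an approximate factorization.* Let $y<\xi$ be reached. Let $D>0$ be sufficiently small, and let $F_0$ be the restriction of $F'$ to $[-D,D]$. We show that, for some $\eta>0$,

$$
\tilde F_0(z)\tilde G(z)=m^{z^2}\{1+O(m^{-c})\}\tag{17}
$$

uniformly on the rectangle $\mathcal Q=\{-\eta\le\operatorname{Re}z\le y+\eta,\ |\operatorname{Im}z|\le\eta\}$.

Put $q(x)=\overline{F_0*G}(x)-\bar\Phi(x)$. For $-1\le x\le y+D/2$, we have $q(x)=O(m^{-x_+^2-c})$. Indeed, each of its four parts has this order:

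- The difference $\bar H'-\bar H$ is controlled by (12).
- We have $|\bar H(x)-\bar\Phi(x)|\le m^{-\beta-(x-a)_+^2}$, and $\beta+(x-a)_+^2>x_+^2$ for $x<\xi$.
- Effects below $-D$ have mass at most $2H'(-\infty,-D/2]=O(m^{-c})$. They contribute at most this mass times $\bar G(x)$.
- For effects above $D$, use (15) and (16) on $J=[D,\xi]$, with $v=\min(y,\xi-u)$ and $b(u)=u^2+2uv$. Here $u+v\ge y+D\ge x_++D/2$. If $u\le x$, then $b(u)+(x-u)^2-x^2=2u(u+v-x)\ge D^2$. If $u>x$, then $b(u)\ge u(u+v)\ge x_+^2+D^2/2$.

For $y+D/2\le x\le\xi$, the inequality $F_0*G\le H'$ gives $|q(x)|\le m^{-x^2+o(1)}$. For $x\ge\xi$ and for $x\le-1$, the outer tails of $F_0*G$ and $\Phi$ are at most $C(1+Lx^2)m^{-(|x|-D)^2}$, by (14).

Integration by parts gives

$$
\int_{(-1,\infty)}m^{2zx}(F_0*G-\Phi)(dx)=m^{-2z}q(-1)+2zL\int_{-1}^\infty m^{2zx}q(x)\,dx.
$$

Let $\lambda=\operatorname{Re}z\in[-\eta,y+D/4]$. Up to factors $m^{o(1)}$, the ranges $[-1,y+D/2]$, $[y+D/2,\xi]$ and $[\xi,\infty)$ contribute at most

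$$
m^{\lambda^2+2\eta-c},\qquad m^{\lambda^2-D^2/16},\qquad m^{\lambda^2+2D-(\xi-y-2D)^2},
$$

respectively. The range $x\le-1$ contributes at most $m^{2\eta-(1-D)^2+o(1)}$ to either transform.

For small $D$, the total error is thus $O(m^{\lambda^2+2\eta-c})$, where $c$ does not depend on $\eta$. Since $|m^{z^2}|\ge m^{\lambda^2-\eta^2}$ on $\mathcal Q$, a small enough $\eta\le D/4$ gives (17).

*Step 2: the small effects are negligible.* By (17), $\tilde F_0$ has no zeros in $\mathcal Q$ for large $m$. Let $f_m=L^{-1}\log\tilde F_0$, with the branch that is real on the real axis. Then $\operatorname{Re}f_m\le C$ and $f_m(0)\to0$. Every subsequence therefore has a further subsequence converging locally uniformly inside $\mathcal Q$ to an analytic function $f$.

We have $\operatorname{Re}f(it)\le0$, while

$$
\frac1\eta\int_{-\eta}^\eta\Big(1-\frac{|t|}\eta\Big)\tilde F_0(it)\,dt=\int\Big\{\frac{\sin(\eta Lu)}{\eta Lu}\Big\}^2F_0(du)\ge F'(\{0\})\ge c.
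$$

If $\operatorname{Re}f(it)$ were negative almost everywhere, the left side would tend to zero by dominated convergence. Being real analytic, $\operatorname{Re}f(it)$ must therefore vanish identically. Since $f$ is real on the real axis, it follows that $f$ is odd near zero.

The atom also gives $\tilde F_0(\lambda)\ge c$ for real $\lambda$, so $f\ge0$ on the real axis. Hence $f\equiv0$. We conclude that

$$
\tilde F_0(\lambda)=m^{o(1)},\qquad\tilde G(\lambda)=m^{\lambda^2+o(1)},\tag{18}
$$

locally uniformly for $-\eta<\lambda<y+\eta$.

Let $0<\lambda<y+\eta$. By (18) and Chernoff's bound, the tilted law $m^{2\lambda x}G(dx)/\tilde G(\lambda)$ concentrates at $\lambda$. Thus

$$
G(\lambda-\zeta,\lambda+\zeta)\ge m^{-\lambda^2-2\lambda\zeta-o(1)}
$$

for every $\zeta>0$. Letting $\zeta$ decrease to zero shows that some point beyond $y$ is reached. Since the reached points form a closed interval, $\xi$ is reached. In particular, (17) and (18) are available for every $y\in[0,\xi)$.

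*Step 3: only effects near $a$ explain the tail beyond $\xi$.* Let $x\in[\xi+\rho,\xi+3\rho]$ and $D<\rho$. We bound the exponents of the contributions to $\bar H'(x)$, using (14)–(16) with $y=\xi$.

- Negative effects have exponent at least $x^2\ge h(x)+2a\rho$.
- For $0\le u\le a-D$, take $v=\xi-u$, so that $b(u)=2\xi u-u^2$. Then $b(u)+(x-u)^2=h(x)+2(a-u)(x-\xi)\ge h(x)+2D\rho$.
- For $a+D\le u\le x_1$, take $v=x_1-u\le\xi$, so that $b(u)=h(x_1)-(x_1-u)^2$. If $u\le x$, then $b(u)+(x-u)^2=h(x)+2(u-a)(x_1-x)\ge h(x)+2D\rho$. If $u>x$, use $b(u)\ge b(x)$.

Also, $\bar H(x)=p\bar\Phi(x-a)\{1+O(m^{-c})\}$ in this range.

Let $F_1$ be the restriction of $F'$ to $[a-D,a+D]$, translated by $-a$ and divided by $p$. Put $\lambda_0=\xi+2\rho-a$, which lies in $[2\rho,\xi)$. We have shown that

$$
\overline{F_1*G}(x)=\bar\Phi(x)\{1+O(m^{-c})\}\qquad(|x-\lambda_0|\le\rho).
$$

The second bound above has $b(a-D)\ge\beta-2D$, so $F_1$ has mass at most $m^{2D+o(1)}$. Thus $\overline{F_1*G}(x)\le m^{2D+o(1)}\bar G(x-D)$ for all $x$.

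For real $\lambda$ with $|\lambda-\lambda_0|\le\rho/2$, apply the identity $\tilde M(\lambda)=2\lambda L\int m^{2\lambda x}\bar M(x)\,dx$ to $F_1*G$ and to $\Phi$. By (14), the range $|x-\lambda_0|>\rho$ contributes at most $m^{\lambda^2+4D-(\rho/2-D)^2+o(1)}$ to each. For small $D$, therefore,

$$
\tilde F_1(\lambda)\tilde G(\lambda)=m^{\lambda^2}\{1+O(m^{-c})\}.\tag{19}
$$

*Step 4: recovering the mass.* Fix $D$ small enough for (19) and for Step 1 with $y=\lambda_0$. Put $\Psi=\tilde F_1-\tilde F_0$. By (17)–(19), $\Psi=O(m^{-c})$ on a real segment centred at $\lambda_0$. On the vertical strip through that segment,

$$
|\Psi(z)|\le\tilde F_1(\operatorname{Re}z)+\tilde F_0(\operatorname{Re}z)=m^{o(1)}.
$$

Apply the two-constants theorem in the upper and lower half-strips. It gives $c_1>0$ such that $|\Psi(\lambda_0+it)|\le m^{-c_1}$ for $|t|\le2$ and large $m$.

For fixed $B>0$, the Gaussian integral gives

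$$
\int m^{-Bu^2}(F_1-F_0)(du)=\sqrt{\frac L{\pi B}}\int_{\mathbb R}\Psi(\lambda_0+it)\,m^{(\lambda_0+it)^2/B}\,dt.
$$

Take $B\ge2/c_1$. Since $\lambda_0<1$, the range $|t|\le2$ contributes at most $m^{-c_1/2+o(1)}$, and the rest at most $m^{-3/B+o(1)}$. By (13), it follows that $\int m^{-Bu^2}F_1(du)\to1$. The same holds with $2B$ in place of $B$.

For $|u|>(2L)^{-1/2}$,

$$
m^{-Bu^2}\le\frac{m^{-Bu^2}-m^{-2Bu^2}}{1-e^{-B/2}}.
$$

The right side is nonnegative everywhere, and its $F_1$-integral tends to zero. Hence $F_1\{|u|\le(2L)^{-1/2}\}\ge1-o(1)$. In the original units, this is the assertion. □

**Proof of Theorem 5.** Noise satisfying (D) is ergodic. With probability tending to one, the true pair is therefore compatible and (7) holds. It suffices to find $S\in\mathcal S_m$ such that, in probability,

$$
\frac{R(S)}{mp}\to1,\qquad\sup_{(F',e)\ \rm compatible}\frac{\Lambda_0(S)}{mp}\to0.\tag{20}
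$$

Indeed, $\Delta^2=o(mp)$, so (20) gives $U(S;F',e)/(mp)\to1$ uniformly over compatible explanations. As $w$ is bounded away from zero, $S$ is then certified. By (4) and (7), $\Pi(\hat\delta)\to1$.

If $r>\beta$, fix $y\in(\sqrt\beta,\sqrt r)$ and take $S=(t,\infty)$, where $t$ is the grid point nearest $y\sqrt{2L}$. This rule misses $o(mp)$ signals and rejects $o(mp)$ nulls in expectation. Every compatible explanation has $\Lambda_0(S)\le m/\{\alpha_mw(t)\}=o(mp)$. Thus (20) holds. From now on let $r\le\beta$.

*Step 1: the window rule.* Let $\sigma_d^2=\mathrm{var}(\varepsilon_0\mid\varepsilon_j,\ 0<|j|\le d)$. It decreases to $\sigma^2$, so we can fix $d$ with $\beta\sigma_d^2<r$. For $k=1,3$, let $S^{(k)}$ be the union of the cells that meet the cube of half-side $kL^{1/4}$ centred at $(0,\dots,0,\tau,0,\dots,0)\in\mathbb R^{2d+1}$.

Away from the two ends of the sequence, each of these rules rejects a given signal with probability tending to one. A null can be rejected in two ways:

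- Its window contains a signal. This has probability at most $2dp\,\bar\Phi(\tau/2)=o(p)$.
- Its window contains no signal. Then the residual of $\varepsilon_i$ on its $2d$ neighbours is at least $\tau-O(L^{1/4})$. This has probability at most $m^{-r/\sigma_d^2+o(1)}=o(p)$.

Hence $R(S^{(k)})/(mp)\to1$ in probability, and the FDP of $S^{(k)}$ tends to zero. This step uses only $r>\beta\sigma^2$.

*Step 2: compatible explanations satisfy* (12). Let $N(t)=\sum_i\mathrm I(X_i>t)$, and let $\Sigma$ be the covariance matrix of the noise. Its operator norm is bounded, by (D). By Schur's inequality, no positive integer Hadamard power of $\Sigma$ has larger norm. The Hermite expansion therefore gives

$$
\mathrm{var}\Big\{\sum_ig(\varepsilon_i)\Big\}\le Cm\,E\{g(\varepsilon_0)^2\}
$$

for every $g\in L^2(\Phi)$. Taking $g(x)=\bar F(t-x)$ and conditioning on $\varepsilon$ yields

$$
\mathrm{var}\{N(t)\}\le Cm\bar H(t).\tag{21}
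$$

Fix $x_1\in(\xi,1)$ and $0<\kappa<(1-x_1^2)/8$. For large $m$ and $t\le x_1\sqrt{2L}+1$, we have $m\bar H(t)\ge m^{8\kappa}$. Among the grid thresholds in this range, choose $O(Lm^{2\kappa})$ with spacing of order $m^{-2\kappa}$. By (21) and Chebyshev's inequality, with probability tending to one,

$$
|N(t)/\{m\bar H(t)\}-1|\le m^{-2\kappa}
$$

at all the chosen thresholds.

Take a compatible explanation, and let $G_m$ be the empirical law of $e$. Then $\Lambda\{(t,\infty)\}=m\bar H'(t)$, so (2) gives (12) at those thresholds. The hazard rate of $H$ is $O(\sqrt L)$ in this range, so monotonicity extends (12) between them. Below the first threshold, both tails are $1-O(m^{-\kappa})$. Thus (12) holds uniformly over compatible explanations.

*Step 3: few false rejections are predicted.* Restrict attention to events of probability tending to one on which Steps 1 and 2 hold with deterministic error bounds, and on which only $o(m)$ indices have $|X_i|>L^{1/4}$.

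Suppose that, along a subsequence, there are data in these events and compatible explanations $(F'_m,e^m)$ with $\Lambda_0(S^{(1)})\ge\eta mp$ for a fixed $\eta>0$. By (2) and (12), both $G_m$ and $F'_m$ are tight. We may assume that $F'_m(\{0\})\to\pi_0$.

Suppose first that $\pi_0=0$. If $e_i^m\in S_i^{(1)}$ and $|u|\le L^{1/4}$, then $e_i^m+u\in S_i^{(3)}$. Hence

$$
\Lambda_0(S^{(1)})\le\frac{F'_m(\{0\})}{F'_m[-L^{1/4},L^{1/4}]}\,\Lambda(S^{(3)})=o(mp).
$$

Suppose next that $\pi_0>0$. Lemma 2 gives $F'_m[\tau-1,\tau+1]\ge\{1-o(1)\}p$. All but $o(m)$ indices have $|e_i^m|\le L^{1/4}-1$ and all $2d$ neighbouring statistics in $[-L^{1/4},L^{1/4}]$. For those indices, $S^{(1)}_i-e_i^m$ contains $[\tau-1,\tau+1]$. Thus $\Lambda_1(S^{(1)})\ge\{1-o(1)\}mp$. Since $\Lambda(S^{(1)})=\{1+o(1)\}mp$, we again get $\Lambda_0(S^{(1)})=o(mp)$.

Both cases are contradictory, so (20) holds for $S^{(1)}$. □

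**Proof of Theorem 6.** (a) Let $a=\sqrt r<1-\sqrt{1-\beta}$, and let $\mathcal E=\{\max_iX_i\le\sqrt{2L}\}$. Then

$$
\mathrm{pr}(\mathcal E^c)\le m\bar\Phi(\sqrt{2L})+m^{1-\beta-(1-a)^2}\to0.
$$

On $(-\infty,\sqrt{2L}]$, the density of $F*\Phi$ relative to $\Phi$ is at most $1+m^{2a-a^2-\beta}$, which tends to one. Lemma 1 and (11) give the result.

(b) Here $\sigma>0$. Let $Z_i=X_i-E(\varepsilon_i\mid\varepsilon_j,\ j\ne i)$. Given $\mu_i$, it has law $\mathrm N(\mu_i,\sigma^2)$. The pair $(\mu_i,Z_i)$ is independent of $\{(\mu_j,\varepsilon_j):j\ne i\}$, and $X$ is a function of $Z_i$ and those variables.

On $\{Z_i\le\tau+L^{1/4}\}$, the likelihood ratio of $\mathrm N(\tau,\sigma^2)$ to $\mathrm N(0,\sigma^2)$ is at most $m^{r/\sigma^2+o(1)}$. A signal falls outside this event with probability $o(1)$. Every rule therefore satisfies

$$
E(N_{11})\le o(mp)+m^{r/\sigma^2-\beta+o(1)}E(N_{10}).
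$$

Fix $M>2$, and apply this to the rule that follows $\delta$ when $R\le Mmp$ and otherwise rejects nothing. We obtain $E\{N_{11}\mathrm I(R\le Mmp)\}=o(mp)$.

If $R>Mmp$ and $\sum_i\theta_i\le2mp$, then $\mathrm{FDP}\ge1-2/M$. Hence $\mathrm{pr}(R>Mmp)\le\alpha/(1-2/M)+o(1)$. Apply (11) and let $M\to\infty$.

(c) Let $t=\tau+L^{1/4}$. By (21), $N(t)=m^{1-r+o(1)}$ with probability tending to one, which is of larger order than $mp$. A threshold at most $t$ therefore gives $\mathrm{FDP}=1-o(1)$ outside an event of vanishing probability. Such a threshold can be used with probability at most $\alpha+o(1)$. Thresholds above $t$ contribute $o(mp)$ expected true rejections. The result follows from (11). □
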